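\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\n}{\mathbf{n}}

\begin{document}

\title{Optimal Caching Regret for Every Popularity Profile from Sampled Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard regret guarantee for a cache of size $C$ serving $T$ requests is of order $\sqrt{CT}$, however popularity is spread over the catalog. We determine the minimax regret for every popularity profile, that is, for every sorted vector of request counts, when an adversary chooses the identities of the files and the order of the requests. The answer is an explicit formula, tight up to a universal constant for all profiles, all request sampling rates, and all caches that hold at most half of the catalog. One policy attains it on all profiles at once: Least-Frequently-Used (LFU) run on a random sample of the requests, with no artificial perturbation. In particular, LFU that ignores each request with probability $1/2$ is within a constant factor of the best policy that sees every request and is told the profile in advance. For Zipf profiles with exponent $\alpha<1$ over $N$ files, the optimal regret is below the standard rate by a factor of order $(N/C)^{(1-\alpha)/2}$.
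\end{abstract}

\section{Introduction}\label{sec:intro}

Online learning gives caching policies whose guarantees need no statistical model of the traffic~\cite{paschos,bhatta,sisalem}. These policies are judged by their \emph{regret}, the number of hits they lose against the best static cache in hindsight. For a cache of size $C$ and $T$ requests, the optimal worst-case regret is $\Theta(\sqrt{CT})$~\cite{paschos,bhatta}.

The lower bound behind this rate spreads the requests evenly over $2C$ files. Real traffic has a few very popular files and a long tail~\cite{breslau}, and the worst-case rate does not say what can be achieved on it. The known refinements rely on other assumptions. They require independent and identically distributed requests~\cite{bura,faizal}, or a predictor of the next request~\cite{mhaisen}.

Ben Mazziane et al.~\cite{nfpl} considered caches that see only a sample of the requests. Their Noisy-Follow-the-Perturbed-Leader (NFPL) policy ranks files by sampled counts plus an artificial perturbation. Its regret is $O(\sqrt{CT}/f)$ at sampling rate $f$~\cite{nfpl,nfpl2}. In their experiments the two sources of noise behave differently. On a Zipf trace, the artificial perturbation makes the policy much slower than Least-Frequently-Used (LFU). On a round-robin trace, where LFU fails, the sampling noise helps. Later experiments found the scale of the perturbation difficult to tune~\cite{carra}.

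These observations raise two questions. How much regret is unavoidable for a given popularity curve and sampling rate, if the requests can come in any order? And can a policy achieve this amount without being tuned to the curve? We answer both. Our contributions are the following:
\begin{itemize}
\item We give a formula for the minimax regret of every popularity profile at every sampling rate, including exact observation. It is tight up to a universal constant, with no logarithmic gap and no additive term.
\item We prove that LFU on sampled requests (S-LFU) attains this value on every profile. The policy knows neither the profile nor the horizon.
\item We evaluate the formula on Zipf profiles, and prove that NFPL with its prescribed tuning misses the optimum by a factor polynomial in $N/C$ and $1/f$ when the exponent is below one.
\end{itemize}
Section~\ref{sec:background} presents the model and earlier work. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:eval} applies it to specific profiles, and Section~\ref{sec:conclusion} concludes.

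\section{System Description and Background}\label{sec:background}

\subsection{Caching Problem: Model and Notation}

A cache stores $C\ge1$ files from a catalog of $N\ge 2C$ files of equal size.

{\noindent\bf Requests}. A \emph{trace} is a finite sequence of files $\mathbf{i}=(i_1,\dots,i_T)$, fixed in advance. Before request $t$, the policy chooses a set $Y_t$ of $C$ files. The request is a hit if $i_t\in Y_t$ and a miss otherwise.

{\noindent\bf Observations}. Each request is \emph{observed} independently with probability $p\in(0,1]$, as in the NFPL-Var model of~\cite{nfpl} with batches of one request. The set $Y_t$ may depend on $t$, on the positions and files of the earlier observed requests, and on private random bits. The policy may change its whole cache at no cost. It is not told when the trace ends. Larger batches are treated in Section~\ref{ss:batches}.

{\noindent\bf Regret}. The regret of a policy $\mathcal A$ on a trace counts all requests, observed or not:
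\[
\mathcal R_p(\mathcal A,\mathbf i)=\max_{|Y|=C}\sum_{t=1}^T\ind[i_t\in Y]-\E\sum_{t=1}^T\ind[i_t\in Y_t].
\]

\begin{table}[t]
\centering
\begin{tabular}{|l|l|}
\hline
$N$, $C$ & catalog size, cache capacity\\
$\n$ & popularity profile, $n_1\ge\dots\ge n_N$\\
$\mathcal T(\n)$ & traces that fit the profile\\
$V_p(\n)$ & minimax regret at observation rate $p$\\
$f$ & sampling rate of S-LFU\\
$\lambda_j$ & expected sampled count $fn_j$\\
$k_\ell$ & number of ranks $j$ with $\lambda_j\ge\ell$\\
$h$ & noise floor\\
$S_j$ & counter of file $j$\\
$F_\ell$ & number of fetches at level $\ell$\\
\hline
\end{tabular}
\caption{Notation}
\end{table}

\subsection{Regret on a Popularity Profile}

A \emph{profile} is a vector $\n$ of integers $n_1\ge\dots\ge n_N\ge0$. Let $\mathcal T(\n)$ be the set of traces whose $j$-th most requested file has at most $n_j$ requests, for every $j$. These are exactly the prefixes of the traces whose sorted counts equal $\n$. Define
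\[
\mathcal R_p(\mathcal A,\n)=\max_{\mathbf i\in\mathcal T(\n)}\mathcal R_p(\mathcal A,\mathbf i),
\quad
V_p(\n)=\inf_{\mathcal A}\mathcal R_p(\mathcal A,\n).
\]
The infimum includes policies designed for $\n$. Such a policy knows the popularity curve, but it does not know which file has which rank or in what order the requests arrive. Benchmarks that know an instance up to relabeling have been used in distribution estimation~\cite{orlitsky,valiant}.

\subsection{Perturbed and Sampled Leaders}

LFU stores the files with the largest counts, and its worst-case regret is linear~\cite{paschos}. Follow-the-Perturbed-Leader~\cite{kalai} adds independent noise to the counts. NFPL adds noise uniform on $[0,\eta]$ to unbiased estimates of the counts. At sampling rate $f$, \cite[Thm.~1]{nfpl} prescribes $\eta=\sqrt{T/(2C)}/f$ and bounds the regret by $2\sqrt{2CT}/f$.

The idea that discarding data can replace an additive perturbation is known for prediction with experts. It appears as dropout in van Erven et al.~\cite{dropout} and as sampled fictitious play in Li and Tewari~\cite{litewari}. S-LFU is this rule applied to caching. Bounding regret by the number of leader changes is also standard~\cite{kalai,devroye}. The $1/\sqrt p$ cost of sampling, and lower bounds that plant a small bias, come from label-efficient prediction~\cite{label}. To our knowledge, no earlier work determines $V_p(\n)$, even for $p=1$.

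\section{Sampled LFU and the Minimax Regret}\label{sec:main}

\subsection{Sampled LFU (S-LFU)}

S-LFU is given in Algorithm~\ref{alg}. It keeps the counters of evicted files, and it fetches a file only after a miss on that file. Ties may be broken by any rule that depends on the past.

\begin{algorithm}[t]
\KwIn{Capacity $C$; requests observed at rate $f$}
$S_j\gets0$ for every file $j$; $Y\gets$ any $C$ files\\
\For{each observed request, for a file $j$}{
$S_j\gets S_j+1$\\
$j'\gets$ a file of $Y$ with the smallest counter\\
\If{$j\notin Y$ and $S_j>S_{j'}$}{$Y\gets (Y\setminus\{j'\})\cup\{j\}$}
}
\caption{Sampled LFU (S-LFU)}
\label{alg}
\end{algorithm}

Fix $f\in(0,1/2]$ and a profile $\n$, and put $\lambda_j=fn_j$. For each integer \emph{level} $\ell\ge1$, let
\[
k_\ell=|\{j:\lambda_j\ge\ell\}|,\quad
\kappa_\ell=\sum_{j}\Pr(\Bin(n_j,f)\ge\ell).
\]
The \emph{noise floor} $h$ is the largest $\ell$ with $\kappa_\ell\ge Ce^{\ell}$, or $1$ if there is none. For $k>C$, let
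\[
d(k)=\min\{C,k-C\},\qquad u(k)=\ln\frac{ek}{d(k)},
\]
and $w(k)=d(k)\sqrt{u(k)}$. For $k\le C$, let $d(k)=w(k)=0$. Finally, define
\begin{equation}\label{e:def}
\Gamma=\sum_{j=1}^{C}\min\{\lambda_j,h\},\qquad
\Delta=\sum_{\ell>h}\frac{w(k_\ell)}{\sqrt\ell},
\end{equation}
and $\Psi_f(\n)=(\Gamma+\Delta)/f$.

\begin{theorem}[Minimax regret of every profile]\label{th:main}
There is a universal constant $c>0$ such that, for all $C\ge1$, $N\ge2C$, $f\in(0,1/2]$ and all profiles $\n$,
\begin{align*}
c\,\Psi_f(\n)&\le V_{2f}(\n)\le V_f(\n)\\
&\le\mathcal R_f(\text{S-LFU},\n)\le29\,\Psi_f(\n).
\end{align*}
\end{theorem}

Hence $V_p(\n)=\Theta(\Psi_{p/2}(\n))$ for every $p\in(0,1]$. This value is attained, up to a constant, by discarding each observation with probability $1/2$ and running LFU on the rest.

\begin{remark}
The two terms of \eqref{e:def} have different sources. Until a file has been observed about $h$ times, many more than $C$ other files can look as popular as it does. This delay costs $\Gamma/f$. At a higher level $\ell$, about $k_\ell$ files compete for $C$ places, and the competition costs about $w(k_\ell)/(f\sqrt\ell)$. For $C=1$, $\Delta$ has the form of Dudley's entropy integral~\cite{dudley}. The theorem shows that the adversary can collect the costs of all levels in a single trace.
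\end{remark}

The two middle inequalities of the theorem are immediate, since a policy can discard observations. We prove the last one in Section~\ref{ss:upper} and the first one in Section~\ref{ss:lower}.

We use a few elementary facts. The function $w$ is nondecreasing. For $k>C$, we have $k/d(k)\ge2$ and
\begin{equation}\label{e:w}
d(k)\le w(k)\le C\sqrt{\ln(ek/C)}.
\end{equation}
A union bound gives $\Pr(\Bin(m,q)\ge s)\le(mq)^s/s!\le(emq/s)^s$. Also, $\Pr(\Bin(m,q)\ge\lfloor mq\rfloor)\ge1/2$ by~\cite{kaas}. This last fact and the definition of $h$ give
\begin{equation}\label{e:floor}
k_{h+1}/2\le\kappa_{h+1}<Ce^{h+1}.
\end{equation}

\subsection{Upper Bound for S-LFU}\label{ss:upper}

Fix a trace in $\mathcal T(\n)$, and name the files so that file $j$ has at most $n_j$ requests. Let $Y^*$ be an optimal static cache, $\mathcal R$ the regret of S-LFU, and $S_j(t)$ the counter of $j$ after request $t$. Put $g=8(h+1)$, so that $16\le g\le16h$.

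By induction, no file outside the cache has a larger counter than a file inside it. So when a fetch evicts a file with counter $\ell$, the counter of the fetched file has just moved from $\ell$ to $\ell+1$. We call this a fetch \emph{at level $\ell$}, and write $F_\ell$ for the number of such fetches.

\begin{lemma}[From fetches to regret]\label{l:fetch}
We have $f\mathcal R\le16\Gamma+\sum_{\ell\ge g}\E F_\ell$.
\end{lemma}
\begin{IEEEproof}
Consider the potential $\sum_{j\in Y}(S_j-g)^+$, which starts at zero. It grows by at most one at an observed hit, and by one at a fetch at a level $\ell\ge g$. Nothing else changes it. The final cache holds the largest counters, so the final potential is at least
\[
\sum_{j\in Y^*}S_j(T)-\sum_{j\in Y^*}\min\{S_j(T),g\}.
\]
The expectation of the first sum is $f$ times the number of hits of $Y^*$. That of the second is at most $\sum_{j\le C}\min\{\lambda_j,g\}\le16\Gamma$. Whether request $t$ is observed is independent of $Y_t$, so the expected number of observed hits is $f$ times the expected number of hits.
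\end{IEEEproof}

For a given level $\ell\ge1$, let $\sigma_j$ be the first time at which $C$ files other than $j$ have counters at least $\ell$. Set $\sigma_j=\infty$ if this never happens.

\begin{lemma}[Fetches and ties]\label{l:ties}
We have $F_\ell\le C$ for all $\ell\ge0$. For $\ell\ge1$,
\[
F_\ell\le|\{j:\sigma_j<\infty,\ S_j(\sigma_j)=\ell\}|.
\]
\end{lemma}
\begin{IEEEproof}
Once all cached counters are at least $\ell$, the number of them equal to $\ell$ never increases, and each fetch at level $\ell$ reduces it. This proves the first claim.

A fetch at level $\ell\ge1$ requires that $C+1$ files have already reached $\ell$. Let $t^*$ be the time at which the $(C+1)$-th file does so; if there is no such time, $F_\ell=0$. Just after $t^*$, the cache consists of the first $C$ files that reached $\ell$, and each of them has $\sigma_j=t^*$. By the first paragraph, $F_\ell$ is at most the number of these files with $S_j(t^*)=\ell$.
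\end{IEEEproof}

The next lemma expresses the probability of a tie through a centered random variable whose law does not depend on the trace. This is what lets us ignore the order of the requests.

\begin{lemma}\label{l:stein}
Let $K$ be the number of Bernoulli($f$) trials up to and including the $\ell$-th success, and let $Z=\ell-fK$. For every integer $\nu\ge0$,
\begin{align*}
\ell(1-f)\Pr(\Bin(\nu,f)=\ell)&=\E\big[Z\,\ind[K\le\nu]\big]\\
&=-\E\big[Z\,\ind[K>\nu]\big].
\end{align*}
Moreover, $\E e^{sZ}\le e^{4\ell s^2}$ for $|s|\le1/2$.
\end{lemma}
\begin{IEEEproof}
Put $b_\nu=\Pr(\Bin(\nu,f)=\ell)$. For $\nu\ge\ell$, we have $\Pr(K=\nu)=\ell b_\nu/\nu$ and $b_{\nu-1}=b_\nu(\nu-\ell)/(\nu(1-f))$. Therefore
\[
\ell(1-f)(b_\nu-b_{\nu-1})=(\ell-f\nu)\Pr(K=\nu).
\]
Summing gives the first equality, and $\E Z=0$ gives the second.

The variable $K$ is a sum of $\ell$ independent geometric variables. Thus $\ln\E e^{sZ}=\ell\psi(s)$, where $\psi(0)=\psi'(0)=0$ and $\psi''(s)=f^2q/(1-q)^2$ with $q=(1-f)e^{-sf}$. For $|s|\le1/2$, we have $1-q\ge1-e^{-f/2}\ge3f/8$, so $\psi''(s)\le8$.
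\end{IEEEproof}

For $\ell\ge g$, call file $j$ \emph{heavy} if $\lambda_j\ge\lfloor\ell/8\rfloor$, and \emph{light} otherwise. Let $X_\ell$ be the number of light files whose counters reach $\ell$.

\begin{lemma}[Fetches at one level]\label{l:level}
For $\ell\ge g$, we have $\E X_\ell\le2Ce^{-\ell/5}$ and
\[
\E F_\ell\le\frac{10\,w(k_{\lfloor\ell/8\rfloor})}{\sqrt\ell}+26\,Ce^{-\ell/5}.
\]
\end{lemma}
\begin{IEEEproof}
Let $j$ be light and $S\sim\Bin(n_j,f)$. For $r\ge\ell/2$,
\[
\Pr(S=r+1)\le\frac{2\lambda_j}{r+1}\Pr(S=r)\le\frac12\Pr(S=r).
\]
Hence $\Pr(S\ge\ell)\le2^{-\lfloor\ell/2\rfloor}\Pr(S\ge\lceil\ell/2\rceil)$. Since $h+1\le\ell/8$, \eqref{e:floor} gives
\[
\E X_\ell\le2^{-\lfloor\ell/2\rfloor}Ce^{\ell/8}\le2Ce^{-\ell/5}.
\]

Let $k=k_{\lfloor\ell/8\rfloor}$ be the number of heavy files. By \eqref{e:floor}, $k\le2Ce^{\ell/8}$. By Lemma~\ref{l:ties}, $\E F_\ell\le\E X_\ell+\rho$, where
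\[
\rho=\sum_{j\text{ heavy}}\Pr(\sigma_j<\infty,\ S_j(\sigma_j)=\ell).
\]
Give each file an infinite sequence of Bernoulli($f$) coins, whose $r$-th coin decides whether its $r$-th request is observed. Define $Z_j$ from the coins of $j$ as in Lemma~\ref{l:stein}. The time $\sigma_j$ depends only on the coins of the other files. Condition on those coins and, if $\sigma_j<\infty$, apply Lemma~\ref{l:stein} with $\nu$ the number of requests for $j$ up to $\sigma_j$. This gives
\begin{equation}\label{e:two}
\ell(1-f)\rho=\E\sum_{j\in U^+}Z_j=\E\sum_{j\in U^-}(-Z_j).
\end{equation}
Here $U^+$ is the set of heavy files with $\sigma_j<\infty$ and $S_j(\sigma_j)\ge\ell$, and $U^-$ is the set of heavy files with $\sigma_j<\infty$ and $S_j(\sigma_j)<\ell$.

Every file of $U^+$ is among the first $C$ files to reach $\ell$, so $|U^+|\le C$. If $U^-$ is nonempty, then at least $C$ files reach $\ell$. The first $C$ of them lie outside $U^-$, and at least $C-X_\ell$ of these are heavy. Thus $|U^-|\le(k-C)^++X_\ell$. We use $U^+$ in \eqref{e:two} if $k\ge2C$, and $U^-$ otherwise. The chosen set has at most $d(k)+X_\ell$ elements.

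Let $v=\min\{u(k),\ell\}$ if $k>C$, and $v=\ell$ otherwise. Put $s=\frac12\sqrt{v/\ell}$ and $\tau=4\sqrt{v\ell}$. Every real $z$ satisfies $z\le\tau+e^{s(z-\tau)}/s$, and Lemma~\ref{l:stein} gives $\E e^{s(\pm Z_j-\tau)}\le e^{-v}$. Apply the first inequality to each term of the chosen sum, and extend the sum of the exponentials to all heavy files. As $1-f\ge1/2$ and $v\ge1$, we obtain
\[
\rho\le8\sqrt{v/\ell}\,\big(d(k)+\E X_\ell\big)+4ke^{-v}/\sqrt\ell .
\]
Finally, $ke^{-v}\le d(k)/e+ke^{-\ell}$, so
\[
\rho\le10\,w(k)/\sqrt\ell+8\,\E X_\ell+8Ce^{-7\ell/8}.
\]
Adding $\E X_\ell$ proves the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{th:main}]
Sum Lemma~\ref{l:level} over $\ell\ge g$. Each value $\lfloor\ell/8\rfloor>h$ occurs eight times, and $10\sqrt8<29$. Since $g\ge16$,
\begin{equation}\label{e:sumF}
\sum_{\ell\ge g}\E F_\ell\le29\Delta+6C.
\end{equation}
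If $k_1\ge C/2$, then $\Gamma\ge C/2$, and Lemma~\ref{l:fetch} gives $f\mathcal R\le28\Gamma+29\Delta$.

Suppose now that $k_1<C/2$, and let $\theta$ be the smallest cached counter at the end of the trace. For $\ell\ge g$, fewer than $C/2$ files are heavy, so $\theta\ge\ell$ implies $X_\ell\ge C/2$. Markov's inequality gives $\Pr(\theta\ge\ell)\le4e^{-\ell/5}$, and hence $\E\theta\le g$. A file can be missed only while its counter is at most $\theta$. So file $j$ has at most $\min\{S_j(T),\theta+1\}$ observed misses, and the expectation of this number is at most $\min\{\lambda_j,17h\}$. The regret is at most the expected number of misses on $Y^*$. Therefore $f\mathcal R\le17\Gamma$.
\end{IEEEproof}

\subsection{Lower Bound for All Policies}\label{ss:lower}

Fix any policy with observation rate $p=2f$. Each construction below draws a random trace in $\mathcal T(\n)$ together with a reference set of $C$ files. The expected hits of the reference set, minus those of the policy, are a lower bound on the policy's worst-case regret. The first two lemmas account for $\Gamma$.

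\begin{lemma}[Cold start]\label{l:cold}
We have $fV_p(\n)\ge\frac1{20}\sum_{j\le C}\min\{\lambda_j,1\}$.
\end{lemma}
\begin{IEEEproof}
For $j=1,\dots,\lceil C/2\rceil$, choose a uniformly random unused file and request it $n_j$ times in a row. A static cache can serve all these requests. Each choice is among at least $3C/2$ files. So, as long as no request of the current run has been observed, the next one is a miss with probability at least $1/3$. The expected number of misses in run $j$ is thus at least
\[
\frac{1-(1-p)^{n_j}}{3p}\ge\frac{1-1/e}{6}\min\{n_j,1/f\}.
\]
The first $\lceil C/2\rceil$ terms make up at least half of the sum in the statement.
\end{IEEEproof}

\begin{lemma}[Noise floor]\label{l:floor}
Let $\beta=10^{-4}$. Then $fV_p(\n)\ge\beta\Gamma/8$.
\end{lemma}
\begin{IEEEproof}
For $h<24$ this follows from Lemma~\ref{l:cold}. Assume $h\ge24$, so that $\kappa_h\ge Ce^h$.

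\emph{The trace.} Let $\bar m_j=\min\{n_j,\lfloor h/f\rfloor\}$. Put $m_j=\bar m_j$ for $j\le C$, and $m_j=\lfloor\bar m_j/24\rfloor$ for $j>C$. Let $M=\sum_jm_j$ and $M^*=\sum_{j\le C}m_j\ge\Gamma/(2f)$. Draw a uniform bijection $\pi$ from ranks to files. Form a list with $m_j$ copies of $\pi(j)$ for each $j$, and shuffle it uniformly. The trace consists of its first $T=\lfloor\beta M\rfloor$ entries. The reference set $\{\pi(1),\dots,\pi(C)\}$ has $TM^*/M$ expected hits.

Let $\mathcal J=\{j>C:n_j\ge h\}$. Then
\begin{equation}\label{e:crowd}
\sum_{j\in\mathcal J}\Pr(\Bin(n_j,f)\ge h)\ge C(e^h-1).
\end{equation}
For $j\in\mathcal J$, we have $m_j\ge1$ and $m_j\ge\bar m_j/48\ge h/48$. In particular $M\ge e^h-1\ge1/\beta$, so $T\ge\beta M/2$.

\emph{A record of observations.} Draw $L\sim\Bin(M,\beta)$ independently, and extend the observation coins to the whole list. Let the record $\mathcal D$ consist of $L$ and the positions and files of the observed entries among the first $L$. Let $S_j$ be the number of times $\pi(j)$ appears in $\mathcal D$. Each copy appears independently with probability $q=\beta p$. So the $S_j\sim\Bin(m_j,q)$ are independent of each other and of $\pi$, and $qm_j\le2\beta h$.

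\emph{Many files share each small count.} Fix an integer $0\le s\le48\beta h$ and a rank $j\in\mathcal J$, and put $x_j=\min\{\lambda_j/h,1\}$. Then $s\le\min\{m_j,h\}$ and $qm_j\ge\beta hx_j/48$. The bounds $\binom ms\ge(m/s)^s$ and $1-q\ge e^{-2q}$ give
\[
\Pr(S_j=s)\ge(\beta x_j/48)^se^{-4\beta h}.
\]
On the other hand,
\[
\Pr(\Bin(n_j,f)\ge h)\le\min\{1,e\lambda_j/h\}^h\le(ex_j)^s.
\]
Since $48\beta\ln(48e/\beta)+4\beta\le1/2$, the first probability is at least $e^{-h/2}$ times the second. Let $W_s=|\{j\in\mathcal J:S_j=s\}|$. By \eqref{e:crowd}, $\E W_s\ge24C$. As $W_s$ is a sum of independent indicators,
\[
\E\frac1{1+W_s}=\int_0^1\E z^{W_s}dz\le\int_0^1e^{-(1-z)\E W_s}dz\le\frac1{24C}.
\]

\emph{The record does not reveal the popular files.} Given all the $S_j$, exchanging the files of two ranks with equal $S_j$ leaves the law of $\mathcal D$ unchanged. Hence, given the $S_j$ and $\mathcal D$, the file $\pi(j)$ is uniform among the files that appear exactly $S_j$ times. Let $Y$ be any set of $C$ files computed from $\mathcal D$ and private bits. For $j\le C$, we get
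\begin{align*}
\Pr(\pi(j)\in Y)&\le\Pr(S_j>48\beta h)+\max_{s\le48\beta h}\E\frac{C}{1+W_s}\\
&\le1/24+1/24,
\end{align*}
using Markov's inequality for the first term. Let $m(Y)$ be the number of entries of the whole list that belong to $Y$. Each rank $j>C$ has $m_j\le M^*/(24C)$. Therefore $\E\,m(Y)\le M^*/12+M^*/24=M^*/8$.

\emph{The hits of the policy.} The event $L\ge T$ has probability at least $1/2$ and is independent of $(Y_t,\pi)$. On this event, $Y_t$ can be computed from $\mathcal D$ and private bits. Hence $\E\,m(Y_t)\le M^*/4$ for all $t\le T$. Given $\pi$ and the past, request $t$ is uniform among at least $M/2$ remaining entries. So it is a hit with probability at most $M^*/(2M)$. The regret is at least $TM^*/(2M)\ge\beta M^*/4\ge\beta\Gamma/(8f)$.
\end{IEEEproof}

To account for $\Delta$, we narrow down a set of candidate files in several phases. Let $G$ be a set of $k>C$ files, and let $k'$ and $m$ be integers such that
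\begin{equation}\label{e:phase}
C\le k'<k,\quad w(k')\le w(k)/8,\quad pm\ge10\,u(k).
\end{equation}
Put $\varepsilon=\sqrt{u(k)/(4pm)}<1/2$. A \emph{phase} on $G$ uses fresh randomness and runs as follows.
\begin{enumerate}
\item Choose a uniform subset $G'\subset G$ of size $k'$. Give weight $1$ to its files and weight $1-\varepsilon$ to the other files of $G$. Let $W$ be the total weight.
\item Make $L=\lfloor mW/8\rfloor$ independent draws from $G$, with probabilities proportional to the weights.
\item Discard a draw if its file has already been drawn $m$ times in this phase. The other draws, in order, are the requests.
\end{enumerate}
Given $G'$, all files of $G'$ have the same expected number of requests in the phase. We denote it by $\mu'$.

\begin{lemma}[Cost of one phase]\label{l:phase}
Whatever happened before the phase, the expected number of hits of the policy during it is at most
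\[
C\mu'-\frac{w(k)}{300}\sqrt{m/p}.
\]
\end{lemma}
\begin{IEEEproof}
Condition on $G$, on the earlier history and on the private bits. Write $d=d(k)$, $r=k/d\ge2$ and $u=u(k)=\ln(er)$. Let $\mu=L/W$. Since $m\ge10u>16$, we have $m/16\le\mu\le m/8$. For $j\ge m$, a given file is drawn at least $j$ times with probability at most $(e\mu/j)^j\le e^{-j}$. It follows that $\mu'\ge\mu-e^{-m}$.

Fix one draw, and let $Y$ be the cache that the policy holds at that point for its next request. Replace any files of $Y$ outside $G$ by files of $G$, according to a fixed rule. This can only add hits. We claim that
\begin{equation}\label{e:z}
z:=\E|Y\setminus G'|\ge d/8.
\end{equation}

\emph{Exchanging two files.} Choose distinct files $x,y\in G$ and a set $G_0$ of $k'-1$ other files of $G$, all uniformly. Let $P$ be the law of the experiment with $G'=G_0\cup\{x\}$, and $Q$ its law with $G'=G_0\cup\{y\}$. Under both laws $G'$ is uniform, and
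\[
a:=P(x\in Y)=\frac{C-z}{k'},\quad b:=Q(x\in Y)=\frac{z}{k-k'}.
\]
Attach an observation coin to every draw. Consider a record that contains $(x,y,G_0)$ and the coin and file of each earlier draw, except that an unobserved draw of $x$ or $y$ is reported only as ``$x$ or $y$.'' From this record we can simulate the policy, assuming that no draw of $x$ or $y$ has been discarded. Under either law, the simulation returns $Y$ except with probability at most $\delta=2e^{-m}\le1/(16r)$.

For one draw, the two laws of the record differ only by exchanging two probabilities, $p/W$ and $p(1-\varepsilon)/W$. Their $\chi^2$-divergence, in either direction, is at most $3p\varepsilon^2/W$. For the whole record, independence gives
\[
1+\chi^2\le e^{3p\varepsilon^2\mu}\le e^{u/10}\le\tfrac54r^{1/10}\le1+\sqrt r/4,
\]
where the last step is the weighted AM--GM inequality. By Cauchy--Schwarz, every event $A$ determined by the record satisfies $P(A)-Q(A)\le\sqrt{\chi^2Q(A)}$. The same bound with the laws exchanged, applied to the complement, gives $P(A)-Q(A)\le\sqrt{\chi^2(1-P(A))}$. Therefore
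\begin{equation}\label{e:test}
a-b\le2\delta+\tfrac12r^{1/4}\sqrt{\min\{b,1-a\}+\delta}.
\end{equation}
Suppose that $z<d/8$. We derive a contradiction in two cases.

\emph{Case $k<2C$.} Here $d=k-C$. The function $u$ decreases on $(C,2C]$, so \eqref{e:phase} gives $k'-C\le d/8$. Thus $b\le1/7$ and $1-a\le d/(4C)\le1/(2r)$. The left side of \eqref{e:test} is at least $3/4-1/7$. The right side is at most $1/16+3/8$, which is smaller.

\emph{Case $k\ge2C$.} Here $d=C$ and $r=k/C$. If $k'\ge2C$, then \eqref{e:phase} gives $\ln(k'/C)\le(\ln r)/64$. If $k'<2C$, it gives
\[
\ln\frac{k'}C\le\frac{w(k')}{C}\le\frac{\sqrt{1+\ln r}}8\le\frac{\ln r}4 .
\]
In both cases $k'\le Cr^{1/4}$, so $k-k'\ge k(1-2^{-3/4})\ge2k/5$. Hence $a\ge\frac78r^{-1/4}$ and $b\le5/(16r)$. But \eqref{e:test} then gives
\[
a\le\frac7{16r}+\frac12\sqrt{\frac38}\;r^{-1/4}<\frac78\,r^{-1/4}.
\]
This proves \eqref{e:z}.

\emph{Counting hits.} Given $G'$, the draw is independent of $Y$. So it falls in $Y$ with probability $(C-\varepsilon z)/W$. Summing over the draws, the expected number of hits is at most
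\[
C\mu-\frac{\mu\varepsilon d}8\le C\mu'+Ce^{-m}-\frac{w(k)}{256}\sqrt{m/p}.
\]
The lemma follows because $Ce^{-m}\le k(er)^{-10}\le e^{-10}w(k)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{th:main}]
If $\Delta=0$, Lemma~\ref{l:floor} suffices. Otherwise $k_{h+1}>C$, and so $\Gamma=Ch$. Call a level $\ell>h$ with $k_\ell>C$ \emph{good} if $\ell\ge40u(k_\ell)$, and \emph{bad} otherwise. Split $\Delta=\Delta_{\rm good}+\Delta_{\rm bad}$ accordingly.

\emph{Bad levels.} If $\ell$ is bad and $k_\ell\ge2C$, then \eqref{e:floor} gives $u(k_\ell)\le4h$. So $\ell<160h$, and its term in $\Delta$ is at most $2C$. If $\ell$ is bad and $k_\ell<2C$, then $d(k_\ell)\le2eCe^{-\ell/40}$, and so
\[
w(k_\ell)\le\sqrt{ek_\ell\,d(k_\ell)}\le2eCe^{-\ell/80}.
\]
Altogether, $\Delta_{\rm bad}\le320Ch+160eC\le800\Gamma$.

\emph{Choosing the phases.} Assume that good levels exist. For each integer $a$ such that $[2^a,2^{a+1})$ contains a good level, let $\ell_a$ be the smallest one, and put $\omega_a=w(k_{\ell_a})$. The $\omega_a$ are nonincreasing, and $\Delta_{\rm good}\le\sum_a\omega_a2^{a/2}$.

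Group the indices $a$ by the value of $\lfloor\log_8\omega_a\rfloor$, and keep only the largest index of each group. This reduces the sum by a factor of at most $8/(1-2^{-1/2})<28$. Then keep either the groups with even values or those with odd values, whichever contribute more. We obtain indices $a_1<\dots<a_J$ with
\[
\omega_{a_{i+1}}\le\omega_{a_i}/8,\qquad
\sum_{i=1}^J\omega_{a_i}2^{a_i/2}\ge\Delta_{\rm good}/56 .
\]

\emph{The trace.} Let $k^{(i)}=k_{\ell_{a_i}}$ for $i\le J$, and $k^{(J+1)}=C$. Let $m_i=\lfloor2^{a_i}/p\rfloor$. Then
\[
pm_i\ge2^{a_i-1}\ge\ell_{a_i}/4\ge10\,u(k^{(i)}),
\]
so $(k^{(i)},k^{(i+1)},m_i)$ satisfies \eqref{e:phase}. Start from any set $G_1$ of $k^{(1)}$ files. For $i=1,\dots,J$, run a phase on $G_i$ with these parameters, and let $G_{i+1}$ be the subset it chooses.

Rank the files so that each $G_i$ occupies the ranks $1,\dots,k^{(i)}$. A file whose last phase is $i$ has rank at most $k^{(i)}$, and its number of requests is at most
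\[
m_1+\dots+m_i\le2^{a_i}/f\le\ell_{a_i}/f\le n_{k^{(i)}}.
\]
So the trace always belongs to $\mathcal T(\n)$.

The reference set $G_{J+1}$ lies in every $G_{i+1}$ and is selected without looking at the draws. Its expected hits in each phase therefore equal the term $C\mu'$ of Lemma~\ref{l:phase}. Adding the phases gives
\[
fV_p(\n)\ge\sum_{i=1}^J\frac{\omega_{a_i}\sqrt{pm_i}}{600}\ge\frac{\Delta_{\rm good}}{5\cdot10^4}.
\]
Since $\Gamma+\Delta\le801\Gamma+\Delta_{\rm good}$, this bound and Lemma~\ref{l:floor} complete the proof.
\end{IEEEproof}

\section{Analytical Evaluation}\label{sec:eval}

We now evaluate $\Psi_f$ on specific profiles, compare S-LFU with NFPL, and return to the batched model of~\cite{nfpl}. In this section, $T=\sum_jn_j$.

\subsection{Profiles}

\begin{corollary}[Zipf profiles]\label{c:zipf}
Let $n_j=\lfloor Aj^{-\alpha}\rfloor$ with $\alpha>0$, and assume $fn_{2C}\ge1$. Then $V_{2f}(\n)$, $V_f(\n)$ and $\mathcal R_f(\text{S-LFU},\n)$ are all
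\[
\Theta\big(C\sqrt{n_C/f}\big),
\]
with constants that depend only on $\alpha$.
\end{corollary}
\begin{IEEEproof}
Put $\lambda=fAC^{-\alpha}\ge1$. Both $\lambda_C$ and $\lambda_{2C}$ are $\Theta(\lambda)$. We have $\Gamma\ge C\min\{\lambda_{2C},h\}$, and $w(k_\ell)\ge C$ for $\ell\le\lambda_{2C}$. Hence
\[
\Gamma+\Delta\ge C\sum_{\ell\le\lambda_{2C}}\ell^{-1/2}=\Omega(C\sqrt\lambda).
\]
Conversely, $k_\ell\le C(\lambda/\ell)^{1/\alpha}$. By \eqref{e:w} and Jensen's inequality,
\begin{align}
\Delta&\le C\int_0^\lambda\sqrt{\frac{1+\alpha^{-1}\ln(\lambda/x)}{x}}\,dx\nonumber\\
&\le2C\sqrt{\lambda(1+2/\alpha)}.\label{e:int}
\end{align}
For $\ell\ge2/\alpha$, we have $\kappa_\ell\le\sum_j\min\{1,\lambda_j^{2/\alpha}\}\le2C\lambda^{1/\alpha}$. So $h=O(1+\ln\lambda)$, and $\Gamma\le Ch=O(C\sqrt\lambda)$.
\end{IEEEproof}

If also $n_N\ge1$, the optimal regret in Corollary~\ref{c:zipf} is of order
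\[
\sqrt{\frac{CT}{f}}\times
\begin{cases}
(C/N)^{(1-\alpha)/2},&\alpha<1,\\
(\ln N)^{-1/2},&\alpha=1,\\
C^{-(\alpha-1)/2},&\alpha>1.
\end{cases}
\]

\begin{remark}
Every profile satisfies $\Psi_f(\n)\le5\sqrt{CT/f}$, so the gain on skewed profiles costs only a constant in the worst case. Indeed, put $\lambda=fT/C$. Then $k_\ell\le C\lambda/\ell$, so \eqref{e:int} holds with $\alpha=1$. Also $\kappa_\ell\le C\lambda$, so $h\le\max\{1,\ln\lambda\}$ and $\Gamma\le C\min\{\lambda,h\}\le C\sqrt\lambda$.
\end{remark}

\begin{remark}
A single group of equally popular files cannot give the lower bound of Theorem~\ref{th:main}. Take $C=1$, $f=1/2$, $N=\lfloor e^{\sqrt A}\rfloor$ and $n_j=\lfloor A/\ln(j+1)\rfloor$, with $A$ large. Then $h\le\sqrt A$, and $u(k_\ell)\ge A/(2\ell)$ for $\sqrt A<\ell\le A/4$. Hence $V_1(\n)=\Omega(\sqrt A\ln A)$. In contrast, for every $k\le N$, the profile with $k$ files of count $n_k$ has $\Psi_f=O(\sqrt A)$.
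\end{remark}

\subsection{S-LFU vs. NFPL}

A perturbation of fixed scale delays the admission of every popular file. Faizal et al.~\cite{faizal} showed this effect for two files and Gaussian noise. For profiles it takes the following form.

\begin{proposition}[Lower bound for NFPL]\label{p:nfpl}
With any sampling rate $f\in(0,1]$ and noise uniform on $[0,\eta]$,
\[
\mathcal R_f(\text{NFPL},\n)\ge\frac1{16}\sum_{j\le C}\min\{n_j,\eta/8\}.
\]
\end{proposition}
\begin{IEEEproof}
Request each file $j\le C$ exactly $\min\{n_j,\lceil\eta/8\rceil\}$ times, and request no other file. The best static cache has no misses. At any request, consider three independent events. The estimated count of the requested file is at most $\eta/4$, with probability at least $1/2$ by Markov's inequality. Its noise is below $\eta/4$, with probability $1/4$. At least $C$ of the other $N-1\ge2C-1$ files have noise at least $\eta/2$, with probability at least $1/2$. When all three occur, the request is a miss.
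\end{IEEEproof}

With the prescribed scale $\eta=\sqrt{T/(2C)}/f$, this bound is $\Omega(\sqrt{CT}/f)$ as soon as $n_C\ge\eta/8$. For fixed $N$, $C$, $f$ and $\alpha$, that condition holds on Zipf profiles once $T$ is large. For $\alpha<1$ and $f\le1/2$, the worst-case regret of NFPL on such a profile then exceeds that of S-LFU by a factor
\[
\Omega\big((N/C)^{(1-\alpha)/2}/\sqrt f\big).
\]

\subsection{Fetches and Batches}\label{ss:batches}

Suppose that the cache can change only between batches of $B$ requests. Batched S-LFU simulates Algorithm~\ref{alg} and, during each batch, holds the set that the simulation had at the start of the batch.

\begin{corollary}[Batched S-LFU]
Assume $fn_C\ge h$. On every trace of $\mathcal T(\n)$, S-LFU makes at most $29f\Psi_f(\n)$ fetches in expectation, and batched S-LFU has regret at most $29(1+Bf)\Psi_f(\n)$.
\end{corollary}
\begin{IEEEproof}
Here $\Gamma=Ch$. By Lemma~\ref{l:ties} and \eqref{e:sumF}, the expected number of fetches is at most $Cg+6C+29\Delta\le22\Gamma+29\Delta$. The two policies differ only in batches that contain a fetch, and at most $B$ hits are lost in each such batch.
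\end{IEEEproof}

Under this assumption, S-LFU stays within a constant factor of $V_{2f}(\n)$ with batches of up to $1/f$ requests. The same holds if each fetch is charged up to $1/f$ misses.

\section{Conclusion}\label{sec:conclusion}

We determined the minimax regret of caching, up to a universal constant, for every popularity profile and every observation rate. LFU on sampled requests attains it without knowing the profile. No artificial perturbation, however it is tuned, can improve on sampling noise by more than a constant factor in this measure. The results concern expected regret on traces fixed in advance, and we did not optimize the constants. It remains open whether a similar characterization holds for files of different sizes, for networks of caches, or for comparators that change over time.

\end{document}
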